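\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Mc}{\mathcal M_c}
\newcommand{\Mp}{\mathcal M_+}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\hd}{\mathcal H}
\newcommand{\ps}{p^{\mathrm s}}
\newcommand{\pd}{p^{\mathrm d}}
\newcommand{\As}{A^{\mathrm s}}
\newcommand{\Ad}{A^{\mathrm d}}
\newcommand{\kd}{k^{\mathrm d}}
\newcommand{\wsto}{\stackrel{*}{\rightharpoonup}}
\DeclareMathOperator{\TV}{TV}
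\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{A short proof of $\Gamma$-convergence for dynamic PET reconstruction with optimal transport regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mauritz and Wirth proved that a reconstruction functional for dynamic positron emission tomography (PET) almost surely $\Gamma$-converges as the intensity $q_n$ of the Poisson data tends to infinity. We give a short, elementary proof. The setting is theirs: there is a positive scatter fraction and a Lipschitz positron range kernel, the ground truth has constant positive mass, the detectors and time bins are each either fixed or shrinking, and the data are either accumulated or satisfy $\log n\in o(q_n)$. The proof reduces the noise term to a one-dimensional law of large numbers for test functions of total variation $o(q_n)$. It covers all their parameter regimes at once under the weaker condition $\min\{N_n,\beta_n^{-1/2}\}\in o(q_n)$, where $N_n$ is the number of time bins and $\beta_n$ the regularization weight.
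\end{abstract}

\section{Introduction}
A PET scanner records photon pairs that are emitted by a radioactive tracer. Each recorded event consists of a time and two points on the scanner wall, and together the events form a Poisson point process (PPP). When the tracer moves, different events carry information about different spatial distributions. A reconstruction method must then link nearby times, either by collecting events in time bins or by penalizing fast motion.

The method of \cite{SSW,MSW} does both. Given the measurement $E$, a sum of Dirac masses at the events, it reconstructs the tracer distribution $\rho$ in spacetime as a minimizer of
\begin{equation}\label{eq:intro}
\norm{A\rho}-\frac1q\int\log(B\rho)\dd E+\beta\,\cS(\rho).
\end{equation}
In this formula $q$ is the intensity of the source, $A$ is the forward operator, $B$ is a version of it that is averaged over detectors and time bins, and $\beta>0$ weights the Benamou--Brenier energy $\cS$, the least kinetic energy needed to realize the motion of $\rho$.

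Mauritz and Wirth \cite{MW} determined the almost sure $\Gamma$-limit of \eqref{eq:intro} along intensities $q_n\to\infty$, allowing the discretization and the weight to depend on $n$. Earlier $\Gamma$-convergence results for the model appear in \cite{Ma}. The main result of \cite{MW} is Theorem 5.6 on $\beta_n\to0$, which complements Theorem 5.2 on $\beta_n\to\beta>0$ and yields convergence to the ground truth. (All comparisons and numbers refer to the arXiv version of \cite{MW}. We know of no other proof of these theorems.) Three parts of that proof take most of the work. The noise is controlled by a concentration inequality for suprema of Poisson integrals \cite{RB}, combined with a martingale argument. This control is applied on auxiliary grids, selected by three interdependent index functions. Finally, recovery sequences are built by mollifying in time and space, interpolating along optimal transport maps, and rescaling.

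In this article we show that none of these three parts is needed. The main observation is that time binning and regularization bound the same quantity, the total variation in time of $\log(B\rho)$. Having $N$ bins bounds it by a multiple of $N$, and having bounded energy bounds it by a multiple of $\beta^{-1/2}$. Poisson noise of intensity $q$ averages out against all uniformly bounded functions of variation $o(q)$ simultaneously, and this follows from the moment generating function of a single Poisson variable.

\subsection{Contributions of the article}
The proof is organized as follows.
\begin{itemize}
\item Section \ref{sec:PPP} proves the law of large numbers just described. It concerns only PPPs on an interval.
\item Section \ref{sec:BB} derives the required properties of $\cS$ from its dual form. In particular, measures of finite energy are dense among those of constant mass, as one sees by letting particles hop between independently drawn positions. No estimate of the size of this energy is required.
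\item Section \ref{sec:forward} writes the discrete forward operators as time averages of integral operators with uniformly convergent kernels. This allows us to freeze the detectors when estimating the noise.
\item Section \ref{sec:Gamma} proves the $\Gamma$-convergence, Theorem \ref{thm:main}, and the convergence of minimizers. As in \cite{MW}, we assume positive scatter, a Lipschitz positron range kernel, a ground truth of constant positive mass, fixed or shrinking detectors and bins, and one of the two data models of Section \ref{sec:PPP}. Theorem \ref{thm:main} contains both \cite[Thm.\,5.2]{MW} and \cite[Thm.\,5.6]{MW}. For arbitrarily fine time bins it requires only $\beta_nq_n^2\to\infty$ in place of $\beta_{n+1}q_n\to\infty$. The partitions need not be nested or quasiuniform, and the parameters need not be monotone.
\end{itemize}
No result of \cite{MW} is used, but several of its ideas are: splitting the data term into its mean and a fluctuation, treating the mean by convexity, and using the spatial smoothing of $A$ to pass to coarser detectors. The other tools are classical and are credited where they occur. We do not reprove the auxiliary convergence rates of \cite[Cor.\,2.5, Lemma 3.4]{MW}, which our argument does not need.

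\subsection{Preliminaries and notation}
We write $\Mp(X)$ for the finite nonnegative Borel measures on a compact metric space $X$, $\norm\cdot$ for the total variation norm of a measure, and $\wsto$ for weak-* convergence. On $\Mp(X)$ the weak-* topology is metrizable, the norm is continuous, and bounded sets are relatively compact. Functionals $\cE_n$ on $\Mp(X)$ are said to $\Gamma$-converge to $\cE_\infty$ if, for every $\rho$,
\begin{align*}
\liminf_n\cE_n(\rho_n)&\ge\cE_\infty(\rho)\quad\text{for all sequences }\rho_n\wsto\rho,\\
\limsup_n\cE_n(\rho_n)&\le\cE_\infty(\rho)\quad\text{for some (recovery) sequence }\rho_n\wsto\rho.
\end{align*}
A PPP $\bm E$ with finite intensity $\lambda$ is a random counting measure whose values on disjoint sets $C_k$ are independent Poisson variables with means $\lambda(C_k)$. Random measures are printed in bold and their realizations in normal font. The relation $a\lesssim b$ means $a\le Cb$ with $C$ independent of all indices and points of evaluation, and $a\simeq b$ means $a\lesssim b\lesssim a$. We use the conventions $-\log0=\infty$ and $0\cdot\infty=0$. The following symbols are fixed throughout.

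\medskip\noindent
\begin{tabular}{@{}lp{13.3cm}@{}}
$D$ & Compact convex subset of $\R^3$ with nonempty interior, containing the tracer.\\[3pt]
$\cD$, $\delta$ & The scanner, a compact convex set $\cD\supset D$ with smooth boundary and $\operatorname{dist}(D,\partial\cD)\ge\delta>0$.\\[3pt]
$Y$, $\sigma$, $\nu$ & $Y=\partial\cD\times\partial\cD$ carries the product $\sigma=\hd^2\otimes\hd^2$ of the surface measures, and $[0,T]\times Y$ carries $\nu=\mathrm dt\otimes\sigma$.\\[3pt]
$\Mc$ & The measures $\rho\in\Mp([0,T]\times D)$ whose time marginal is a multiple of $\mathrm dt$. This is a weakly-* closed condition. Equivalently, $\rho=\mathrm dt\otimes\rho_t$ with $\rho_t(D)=\norm\rho/T$.\\[3pt]
$\TV(f)$ & Pointwise variation $\sup_{t_0<\dots<t_m}\sum_i|f(t_i)-f(t_{i-1})|$ of $f\colon[0,T]\to\R$.
\end{tabular}

\section{Poisson point processes}\label{sec:PPP}
Let $\lambda$ be a finite measure on a measurable space $X$, let $0<q_n\to\infty$, and let $\bm E_n$ be a PPP with intensity $q_n\lambda$. Put $\bm\mu_n=\bm E_n/q_n$. The two data models of \cite{MW} are the following.
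\begin{enumerate}[label=(\alph*)]
\item\label{it:a} The joint law of the $\bm E_n$ is arbitrary, and $\log n\in o(q_n)$.
\item\label{it:b} The data are accumulated (stochastic coupling). That is, $\bm E_n=\bm\Pi_{q_n}$, where $\bm\Pi_q=\bm\Pi(\,\cdot\times[0,q])$ for a single PPP $\bm\Pi$ on $X\times[0,\infty)$ whose intensity is the product of $\lambda$ and Lebesgue measure.
\end{enumerate}
We start from the Poisson version of the computation behind the Bretagnolle--Huber--Carol inequality, see \cite[App.\,A.6]{vdVW}.

\begin{lemma}[Exponential moment]\label{lem:exp}
Let $\bm E$ be a PPP with intensity $q\lambda$, let $C_1,\dots,C_K$ be a measurable partition of $X$, and set $\bm Z=\sum_k|\bm E(C_k)-q\lambda(C_k)|$. Then
\[
\mathbb E[e^{s\bm Z}]\le2^Ke^{s^2q\norm\lambda}\qquad\text{for }0\le s\le1.
\]
\end{lemma}
\begin{proof}
A Poisson variable $\bm\xi$ with mean $a$ satisfies
\[
\mathbb E[e^{s|\bm\xi-a|}]\le\mathbb E[e^{s(\bm\xi-a)}]+\mathbb E[e^{-s(\bm\xi-a)}]=e^{a(e^s-1-s)}+e^{a(e^{-s}-1+s)}\le2e^{as^2}.
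\]
Multiply these bounds for the $K$ independent counts.
\end{proof}

Combining this with approximation by step functions, as in the classical proof of Glivenko--Cantelli theorems \cite[Sec.\,2.4]{vdVW}, gives the only probabilistic result we need.

\begin{theorem}[Law of large numbers]\label{thm:LLN}
Let $X=[0,T]$ and $\lambda\le c\dd t$ for some $c<\infty$, and assume \ref{it:a} or \ref{it:b}. Then almost every realization has the following property: for all sequences $f_n\colon[0,T]\to\R$ with $\sup_n\norm{f_n}_\infty<\infty$ and $\TV(f_n)\in o(q_n)$,
\[
\int f_n\dd(\mu_n-\lambda)\to0.
\]
\end{theorem}
\begin{proof}
Let $\bm E$ be a PPP with intensity $q\lambda$, and let $s\in(0,1]$. Divide $[0,T]$ into $K=\lceil s^2q\rceil$ equal intervals, and define $\bm Z$ as in Lemma \ref{lem:exp}. Since $2^K\le2e^{s^2q}$, Markov's inequality gives
\[
\mathbb P\big(\bm Z>(\norm\lambda+2)sq\big)\le2e^{-s^2q}.
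\]
On each of the intervals $I$, every $f$ of bounded variation satisfies
\[
\int_If\dd\big(\tfrac{\bm E}q-\lambda\big)\le\big(\sup_If\big)\big(\tfrac{\bm E(I)}q-\lambda(I)\big)+\lambda(I)\big(\sup_If-\inf_If\big).
\]
Sum over $I$, use $\lambda(I)\le cT/(s^2q)$, and repeat with $-f$. Thus, outside an event of probability at most $2e^{-s^2q}$,
\begin{equation}\label{eq:key}
\Big|\int f\dd\big(\tfrac{\bm E}q-\lambda\big)\Big|\le(\norm\lambda+2)\,s\,\norm f_\infty+\frac{cT}{s^2}\,\frac{\TV(f)}q\qquad\text{for all such }f.
\end{equation}

In case \ref{it:a} we have $\sum_ne^{-s^2q_n}<\infty$. By the Borel--Cantelli lemma, almost surely, for each $s\in\{1,\frac12,\frac13,\dots\}$ the estimate \eqref{eq:key} holds for $(\bm E,q)=(\bm E_n,q_n)$ and all large $n$. Insert $f_n$, let $n\to\infty$, and then let $s\to0$.

In case \ref{it:b} the same argument gives \eqref{eq:key} for $(\bm E,q)=(\bm\Pi_m,m)$ and all large integers $m$. Taking $f=1$ shows $\norm{\Pi_m}/m\to\norm\lambda$. Taking $m=\lfloor q_n\rfloor$ and $f=f_n$ proves the claim with $\Pi_m/m$ in place of $\mu_n$. Both of these measures lie between $\Pi_m/(m+1)$ and $\Pi_{m+1}/m$, so
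\[
\Big\lVert\mu_n-\frac{\Pi_m}m\Big\rVert\le\frac{\norm{\Pi_{m+1}}}m-\frac{\norm{\Pi_m}}{m+1}\to0.\qedhere
\]
\end{proof}

\begin{remark}[Rates on partitions]
Although it is not needed below, Lemma \ref{lem:exp} also gives a short proof of \cite[Thm.\,2.3]{MW}. Let $X$ be arbitrary, let $q_n\to\infty$ and $0<r_n\to r<\infty$ be monotone, and form $\bm Z_n$ from $\bm E_n$ and a partition $(C_n^k)_k$ into $K_n\in o(r_n^2q_n)$ sets. That theorem states that $\bm Z_n/(r_nq_n)\to0$ almost surely in each of two cases: if $\log n\in o(r_n^2q_n)$, or if \ref{it:b} holds, the partitions are nested and $\log\log q_n\in o(r_n^2q_n)$.

For small $\varepsilon>0$ and large $n$, Markov's inequality with $s=\varepsilon r_n$ yields
\[
\mathbb P\big(\bm Z_n>(\norm\lambda+2)\varepsilon r_nq_n\big)\le2^{K_n}e^{-2\varepsilon^2r_n^2q_n}\le e^{-\varepsilon^2r_n^2q_n},
\]
and Borel--Cantelli settles the first case. In the second we group the indices, as in \cite{MW}, into blocks $J_j=\{n:2^{j-1}<q_n\le2^j\}$. Let $l$ be the last index of a nonempty block. For $n\in J_j$, nestedness bounds $\bm Z_n$ by the submartingale $\bm W_n=\sum_k|\bm E_n(C_l^k)-q_n\lambda(C_l^k)|$, and $\bm W_l=\bm Z_l$. Doob's maximal inequality for $e^{\varepsilon r_l\bm W_n}$ therefore gives, for large $j$,
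\[
\mathbb P\Big(\max_{n\in J_j}\bm Z_n>(\norm\lambda+2)\varepsilon r_lq_l\Big)\le e^{-\varepsilon^2r_l^2q_l}\le j^{-2}.
\]
Since $r_lq_l\le4r_nq_n$ for $n\in J_j$ and large $j$, Borel--Cantelli applies again.
\end{remark}

\section{Benamou--Brenier regularization}\label{sec:BB}
In this section a test function is the restriction to $[0,T]\times D$ of some $\varphi\in C_c^1((0,T)\times\R^3)$, and $\nabla$ is the spatial gradient. For $\rho\in\Mc$ the Benamou--Brenier energy \cite{BB} is
\[
\cS(\rho)=\inf\Big\{\norm v_{L^2(\rho)}^2\ \Big|\ v\in L^2(\rho)^3,\ \int(\partial_t\varphi+v\cdot\nabla\varphi)\dd\rho=0\text{ for all test functions }\varphi\Big\},
\]
and $\cS(\rho)=\infty$ for $\rho\notin\Mc$. This is the functional $\min_\eta S(\rho,\eta)$ of \cite{MW}, with momentum $\eta=v\rho$. We only use it through the following standard duality, compare the proof of \cite[Thm.\,8.3.1]{AGS}.

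\begin{lemma}[Dual form and temporal variation]\label{lem:dual}
For $\rho\in\Mc$ and $L\ge0$ we have $\cS(\rho)\le L^2$ if and only if
\begin{equation}\label{eq:dual}
\Big|\int\partial_t\varphi\dd\rho\Big|\le L\,\norm{\nabla\varphi}_{L^2(\rho)}\qquad\text{for all test functions }\varphi.
\end{equation}
The functional $\cS$ is weakly-* lower semi-continuous. If $\cS(\rho)<\infty$ and $h\colon D\to\R$ is Lipschitz, then $g(t)=\int h\dd\rho_t$ has a continuous representative with
\[
\TV(g)\le\Lip(h)\sqrt{\norm\rho\,\cS(\rho)}.
\]
\end{lemma}
\begin{proof}
If $\cS(\rho)\le L^2$, then \eqref{eq:dual} follows from the Cauchy--Schwarz inequality. Conversely, \eqref{eq:dual} says that $\nabla\varphi\mapsto-\int\partial_t\varphi\dd\rho$ is a well-defined linear functional of norm at most $L$ on a subspace of $L^2(\rho)^3$. Its Riesz representative is an admissible $v$ of norm at most $L$. (In particular, a finite infimum is attained.) Both sides of \eqref{eq:dual} are weakly-* continuous in $\rho$ and $\Mc$ is closed, so the sublevel sets of $\cS$ are closed.

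For smooth $h$ and $\psi\in C_c^1(0,T)$, the choice $\varphi(t,x)=\psi(t)h(x)$ gives
\[
\Big|\int_0^T\psi'g\dd t\Big|\le\Lip(h)\sqrt{\norm\rho\,\cS(\rho)/T}\;\norm\psi_{L^2(0,T)}.
\]
This inequality carries over to Lipschitz $h$ by extension to $\R^3$ and mollification. It shows $g\in H^1(0,T)$, and $\TV(g)=\norm{g'}_{L^1}\le\sqrt T\norm{g'}_{L^2}$ gives the bound.
\end{proof}

The next lemma takes the place of the recovery construction \cite[Lemma 3.4]{MW}. It uses the familiar fact that superpositions of particle paths solve the continuity equation \cite[Sec.\,8.2]{AGS}.

\begin{lemma}[Density of finite energy]\label{lem:dense}
For $0\ne\rho\in\Mc$ there are $\rho^K\in\Mc$, $K\in\N$, with $\norm{\rho^K}=\norm\rho$ and $\cS(\rho^K)<\infty$ such that $\rho^K\wsto\rho$ and
\begin{equation}\label{eq:dense}
\int_0^T\Big|\int h\dd\rho_t^K-\int h\dd\rho_t\Big|\dd t\to0\qquad\text{for every }h\in C(D).
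\end{equation}
\end{lemma}
\begin{proof}
By scaling we may assume $\rho_t(D)=1$. Divide $[0,T]$ into $K$ equal intervals $I_i$, let $\alpha_i$ be the average of $\rho_t$ over $I_i$, and set $\pi=\alpha_1\otimes\dots\otimes\alpha_K$. For $x\in D^K$ let $\gamma_x$ be the path that rests at $x_i$ during $I_i$, except that for $i<K$ it spends the last $T/K^2$ time units of $I_i$ moving to $x_{i+1}$ at constant velocity. It stays in the convex set $D$, and its speed is at most $V=K^2\operatorname{diam}(D)/T$. Let $\rho_t^K$ be the law of $\gamma_x(t)$ under $\pi$.

For a test function $\varphi$, integrating $\int_0^T\frac{\mathrm d}{\mathrm dt}\varphi(t,\gamma_x(t))\dd t=0$ against $\pi$ gives
\[
\Big|\int\partial_t\varphi\dd\rho^K\Big|\le V\int|\nabla\varphi|\dd\rho^K\le V\sqrt T\,\norm{\nabla\varphi}_{L^2(\rho^K)},
\]
so $\cS(\rho^K)<\infty$ by Lemma \ref{lem:dual}. Outside a set of times of measure at most $T/K$, the function $t\mapsto\int h\dd\rho_t^K$ is the piecewise average of $t\mapsto\int h\dd\rho_t$ over the intervals $I_i$. These averages converge in $L^1(0,T)$, and all functions involved are bounded by $\norm h_\infty$. This proves \eqref{eq:dense}. Weak-* convergence follows because the products $\psi(t)h(x)$ of continuous functions span a dense subspace of $C([0,T]\times D)$.
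\end{proof}

\section{PET forward operator}\label{sec:forward}
We recall the model from \cite{SSW,MSW,MW}. The positron range kernel $G$ is a Lipschitz probability density on $\R^3$ that vanishes outside the ball $B_{\delta/2}(0)$. For $z$ in the interior of $\cD$ and a unit vector $\theta$, let $R(z,\theta)=(a,b)\in Y$ be the points at which the oriented line $z+\R\theta$ enters and leaves $\cD$. A spatial distribution $\alpha\in\Mp(D)$ produces scattered and directly detected photon pairs with intensities
\[
\As\alpha=\frac{\alpha(D)}{\sigma(Y)}\,\sigma,\qquad\Ad\alpha=R_\#\big((G*\alpha)\otimes\mathrm{vol}\big),
\]
where $\mathrm{vol}$ is the uniform probability measure on the unit sphere and $R_\#$ is the pushforward. The two kinds of events have probabilities $\ps>0$ and $\pd\ge0$. (Positivity of $\ps$ is also required in \cite{MW}, see Theorem 5.1 and the lower bound in Lemma 4.2 there.) With an unbiasing factor $u>0$ one sets
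\[
A^u=u\ps\As+\pd\Ad,\qquad A=A^1,\qquad A^u\rho=\mathrm dt\otimes A^u\rho_t\quad\text{for }\rho\in\Mc.
\]
In particular $\norm{A\rho}=(\ps+\pd)\norm\rho$. The following representation by the X-ray transform is known \cite{MSW}. We include its short derivation.

\begin{lemma}[Detection kernel]\label{lem:kernel}
The measure $\Ad\alpha$ has the $\sigma$-density $y\mapsto\int\kd(y,x)\dd\alpha(x)$, where $\kd\ge0$ is continuous on $Y\times D$ and Lipschitz in $x$, uniformly in $y$.
\end{lemma}
\begin{proof}
Let $\mathfrak n$ be the unit normal of $\partial\cD$. In the integral over $(z,\theta)$ that defines $\Ad\alpha$, first fix $\theta$ and write $z=a+r\theta$ with $a$ the entry point, so that $\mathrm dz=|\mathfrak n(a)\cdot\theta|\dd r\dd\hd^2(a)$. Then fix $a$ and parametrize $\theta=(b-a)/|b-a|$ by the exit point $b$, so that $\mathrm d\hd^2(\theta)=|\mathfrak n(b)\cdot\theta|\,|b-a|^{-2}\dd\hd^2(b)$. The result is
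\begin{equation}\label{eq:kernel}
\kd((a,b),x)=\frac{|\mathfrak n(a)\cdot\theta|\,|\mathfrak n(b)\cdot\theta|}{4\pi|b-a|^2}\int_\R G(a+r\theta-x)\dd r.
\end{equation}
The integral vanishes unless the line meets $B_{\delta/2}(x)$, which forces $|b-a|\ge\delta$. So $\kd$ vanishes near the diagonal $a=b$, and the claims follow since $\mathfrak n$ is continuous and $G$ is Lipschitz with compact support.
\end{proof}

\begin{assumption}[Discretization]\label{ass}
At level $n$, the interval $[0,T]$ is partitioned into $N_n$ intervals of positive length (time bins), and $\partial\cD$ into finitely many Borel sets of positive area (detectors). Each of these two sequences of partitions is either independent of $n$ or has maximal cell diameter tending to zero. The unbiasing factors satisfy $0<u_n\to u_\infty\in(0,\infty)$.
\end{assumption}

The four possible combinations are the cases (A)--(D) of \cite{MW}. Let $P_n$ average a function of $t$ over each time bin, and let $Q_n$ average a function of $y$ over each detector pair, that is, each product of two detectors. Let $P_\infty$ be $P_1$ if the bins are fixed and the identity otherwise, and define $Q_\infty$ likewise. The $P_n$ are orthogonal projections on $L^2(\nu)$. They converge strongly to $P_\infty$, since $P_n\phi\to P_\infty\phi$ uniformly for continuous $\phi$. The discrete forward operators and their limit are
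\[
B_n\rho=P_nQ_n\frac{\mathrm dA^{u_n}\rho}{\mathrm d\nu},\qquad\rho\in\Mc,\quad n\in\N\cup\{\infty\}.
\]
We absorb $Q_n$ and $u_n$ into the kernel $k_n=u_n\ps/\sigma(Y)+\pd Q_n\kd$, so that
\[
B_n\rho=P_nH_n\rho\qquad\text{with}\qquad H_n\rho(t,y)=\int k_n(y,x)\dd\rho_t(x).
\]
Lemma \ref{lem:kernel}, $\ps>0$ and the uniform continuity of $\kd$ give
\begin{equation}\label{eq:k}
k_n\simeq1,\qquad\Lip(k_n(y,\cdot))\lesssim1,\qquad\varepsilon_n:=\sup_{Y\times D}|k_n-k_\infty|\to0.
\end{equation}
Hence $P_nH_\ell\rho\simeq\norm\rho$ for all $n$ and $\ell$, with constants independent of $\rho$, and similarly $\mathrm dA\rho/\mathrm d\nu\simeq\norm\rho$. So whenever $\norm\rho\simeq1$, the logarithm is bounded and Lipschitz on the range of all these functions. We use this without further mention.

\begin{lemma}[Convergence of forward operator]\label{lem:forward}
If $\rho_n\wsto\rho$ in $\Mc$, then $B_n\rho_n\to B_\infty\rho$ weakly and $B_n\rho\to B_\infty\rho$ strongly in $L^2(\nu)$.
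\end{lemma}
\begin{proof}
By \eqref{eq:k} we may replace $B_n$ with $P_nH_\infty$. The second claim is then the strong convergence of $P_n$. For continuous $\phi$ we have
\[
\int\phi\,H_\infty\rho_n\dd\nu=\int\Big(\int_Y\phi(t,y)k_\infty(y,x)\dd\sigma(y)\Big)\dd\rho_n(t,x),
\]
and the inner integral is continuous in $(t,x)$. So the bounded sequence $H_\infty\rho_n$ converges weakly to $H_\infty\rho$ in $L^2(\nu)$. For every $\phi\in L^2(\nu)$ it follows that
\[
\langle\phi,P_nH_\infty\rho_n\rangle=\langle P_n\phi,H_\infty\rho_n\rangle\to\langle P_\infty\phi,H_\infty\rho\rangle=\langle\phi,B_\infty\rho\rangle.\qedhere
\]
\end{proof}

\section{\texorpdfstring{$\Gamma$}{Gamma}-convergence}\label{sec:Gamma}
Fix a ground truth $0\ne\rho^\dagger\in\Mc$, whose energy $\cS(\rho^\dagger)$ may be infinite, and put $\lambda=A\rho^\dagger$. The measurement $\bm E_n$ is a PPP on $[0,T]\times Y$ with intensity $q_n\lambda$, and again $\bm\mu_n=\bm E_n/q_n$. For a given realization and $\rho\in\Mc$ we set
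\begin{align*}
\cE_n(\rho)&=\norm{A\rho}-\int\log(B_n\rho)\dd\mu_n+\beta_n\cS(\rho),\\
\cE_\infty(\rho)&=\norm{A\rho}-\int\log(B_\infty\rho)\dd\lambda+\beta\,\cS(\rho).
\end{align*}
Both functionals equal $\infty$ outside $\Mc$. If $\beta=0$, the last term of $\cE_\infty$ is absent.

\begin{theorem}[$\Gamma$-convergence]\label{thm:main}
Consider the model of Section \ref{sec:forward} under Assumption \ref{ass}. Let $0<q_n\to\infty$ and $0<\beta_n\to\beta\in[0,\infty)$, let the measurements satisfy \ref{it:a} or \ref{it:b}, and suppose that
\begin{equation}\label{eq:cond}
\min\{N_n,\beta_n^{-1/2}\}\in o(q_n).
\end{equation}
Then almost surely $\cE_n$ $\Gamma$-converges to $\cE_\infty$ with respect to weak-* convergence.
\end{theorem}

\begin{remark}[Comparison of conditions]
Condition \eqref{eq:cond} holds automatically if $\beta>0$, the case of \cite[Thm.\,5.2]{MW}, and also if the time bins are fixed. In the remaining case, \cite[Thm.\,5.6]{MW} assumes that $q_n$ increases and that $N_n\in o(q_n)$ or $1/\beta_{n+1}\in o(q_n)$. The latter gives $\beta_nq_n\ge\beta_nq_{n-1}\to\infty$, so either alternative implies \eqref{eq:cond}. A choice such as $\beta_n=q_n^{-3/2}$ with $N_n\ge q_n$ satisfies \eqref{eq:cond} but neither alternative. We do not claim that \eqref{eq:cond} is necessary.
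\end{remark}

The following lemma removes the randomness from the problem.

\begin{lemma}[Vanishing noise]\label{lem:noise}
Under the hypotheses of Theorem \ref{thm:main}, almost every realization satisfies $\norm{\mu_n}\to\norm\lambda$ and has the following property: for all sequences $\rho_n\in\Mc$ with $\norm{\rho_n}\simeq1$ and $\beta_n\cS(\rho_n)\lesssim1$,
\[
\int\log(B_n\rho_n)\dd(\mu_n-\lambda)\to0.
\]
The same holds for sequences defined only along a subsequence of the indices.
\end{lemma}
\begin{proof}
For a detector pair $\Lambda\subset Y$, the arrival times $\bm E_n(\,\cdot\times\Lambda)$ form PPPs on $[0,T]$ that satisfy \ref{it:a} or \ref{it:b}, and $\lambda(\,\cdot\times\Lambda)\lesssim\mathrm dt$. Almost surely the conclusion of Theorem \ref{thm:LLN} holds for the countably many detector pairs of all levels. Fix such a realization. Taking $f_n=1$ and summing over the pairs of one level gives $\norm{\mu_n}\to\norm\lambda$.

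Now freeze the detectors at a level $\ell\in\N$. For $y$ in a detector pair $\Lambda$ of this level, $g_n(t)=H_\ell\rho_n(t,y)$ does not depend on $y$. By Lemma \ref{lem:dual} and \eqref{eq:k} we may take $g_n$ continuous with $\TV(g_n)\lesssim\beta_n^{-1/2}$. The step function $P_ng_n\simeq1$ has $N_n$ steps, and by the mean value theorem its value on each bin is attained by $g_n$ in that bin. Therefore
\[
\TV(\log P_ng_n)\lesssim\TV(P_ng_n)\lesssim\min\{N_n,\beta_n^{-1/2}\}\in o(q_n).
\]
Applying Theorem \ref{thm:LLN} to $f_n=\log P_ng_n$ and summing over the finitely many pairs of level $\ell$, we obtain
\[
\int\log(P_nH_\ell\rho_n)\dd(\mu_n-\lambda)\to0.
\]
By \eqref{eq:k} we have $|\log(B_n\rho_n)-\log(P_nH_\ell\rho_n)|\lesssim\varepsilon_n+\varepsilon_\ell$ at every point. Hence
\[
\limsup_n\Big|\int\log(B_n\rho_n)\dd(\mu_n-\lambda)\Big|\lesssim\varepsilon_\ell,
\]
and we let $\ell\to\infty$. For the last assertion, fill in the missing indices with a fixed nonzero measure $\mathrm dt\otimes\alpha$, for which $\cS=0$.
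\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a realization as in Lemma \ref{lem:noise}. Since $B_n\rho\le C\norm\rho$ for some constant $C$, we have
\begin{equation}\label{eq:lower}
\cE_n(\rho)\ge\ps\norm\rho-\norm{\mu_n}\log(C\norm\rho)+\beta_n\cS(\rho)\qquad\text{for }\rho\in\Mc.
\end{equation}

\medskip\noindent\textbf{liminf inequality.}
Let $\rho_n\wsto\rho$. We may assume $\liminf_n\cE_n(\rho_n)<\infty$ and pass to a subsequence along which this value is the limit and $\cE_n(\rho_n)$ is bounded above. Then $\rho_n\in\Mc$, and hence $\rho\in\Mc$. Since $\norm{\rho_n}\to\norm\rho$ and $\norm{\mu_n}\to\norm\lambda>0$, the bound \eqref{eq:lower} forces $\rho\ne0$ and $\beta_n\cS(\rho_n)\lesssim1$. By Lemma \ref{lem:noise} we may therefore replace $\mu_n$ with $\lambda$ in $\cE_n(\rho_n)$. Concavity of the logarithm gives
\[
-\int\log(B_n\rho_n)\dd\lambda\ge-\int\log(B_\infty\rho)\dd\lambda-\int(B_n\rho_n-B_\infty\rho)\,\frac{\mathrm d\lambda/\mathrm d\nu}{B_\infty\rho}\dd\nu.
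\]
The fraction is bounded, so the last integral tends to zero by Lemma \ref{lem:forward}. Moreover, $\norm{A\rho_n}\to\norm{A\rho}$, and $\liminf_n\beta_n\cS(\rho_n)\ge\beta\,\cS(\rho)$ by Lemma \ref{lem:dual} (trivially so if $\beta=0$). Adding the three terms yields $\liminf_n\cE_n(\rho_n)\ge\cE_\infty(\rho)$.

\medskip\noindent\textbf{limsup inequality.}
We may assume $\cE_\infty(\rho)<\infty$, so that $0\ne\rho\in\Mc$. If $\cS(\rho)<\infty$, then Lemma \ref{lem:noise} and the strong convergence in Lemma \ref{lem:forward} give $\cE_n(\rho)\to\cE_\infty(\rho)$. Thus the constant sequence is a recovery sequence.

If $\cS(\rho)=\infty$, then $\beta=0$. Take $\rho^K$ from Lemma \ref{lem:dense}. By \eqref{eq:dense} with $h=k_\infty(y,\cdot)$ and dominated convergence in $y$, we have $H_\infty\rho^K\to H_\infty\rho$ in $L^1(\nu)$. Averaging does not increase the $L^1$-norm, so also $B_\infty\rho^K\to B_\infty\rho$ in $L^1(\nu)$, and hence $\cE_\infty(\rho^K)\to\cE_\infty(\rho)$. By the previous case there are $n_1<n_2<\dots$ such that
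\[
\cE_n(\rho^K)\le\cE_\infty(\rho^K)+\tfrac1K\qquad\text{for all }n\ge n_K.
\]
Setting $\rho_n=\rho^K$ for $n_K\le n<n_{K+1}$ gives a recovery sequence.
\end{proof}

We close with the consequences for the reconstructions \cite[Cor.\,5.10, 5.12]{MW}, which now hold under \eqref{eq:cond}. They are deduced essentially as in \cite{MW}.

\begin{corollary}[Convergence of minimizers]
Under the hypotheses of Theorem \ref{thm:main} the following holds almost surely. Each $\cE_n$ has a minimizer. Every sequence of minimizers $\rho_n$ is bounded, its weak-* limit points minimize $\cE_\infty$, and $\min\cE_n\to\min\cE_\infty$. If in addition $\beta=0$, $u_\infty=1$, $\pd>0$, and both the time bins and the detectors shrink, then $\rho_n\wsto\rho^\dagger$.
\end{corollary}
\begin{proof}
For fixed $n$, the finitely many values of $B_n\rho$ are weakly-* continuous in $\rho\in\Mc$, by Lemma \ref{lem:forward} for a constant discretization. So $\cE_n$ is lower semi-continuous. It is coercive by \eqref{eq:lower} and thus has a minimizer. Comparison with a fixed nonzero measure $\mathrm dt\otimes\alpha$ bounds $\min\cE_n$ from above, so by \eqref{eq:lower} the minimizers $\rho_n$ are bounded. If $\rho_n\wsto\rho$ along a subsequence, and $\tilde\rho_n$ is a recovery sequence for an arbitrary $\tilde\rho$, then along that subsequence
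\[
\cE_\infty(\rho)\le\liminf_n\cE_n(\rho_n)\le\limsup_n\cE_n(\rho_n)\le\limsup_n\cE_n(\tilde\rho_n)\le\cE_\infty(\tilde\rho).
\]
So $\rho$ minimizes $\cE_\infty$. Since every subsequence of $\rho_n$ has a convergent subsequence, the choice $\tilde\rho=\rho$ shows that the minima converge.

Under the additional hypotheses $B_\infty\rho=\mathrm dA\rho/\mathrm d\nu$. With $w=\mathrm d\lambda/\mathrm d\nu>0$ we then have $\cE_\infty(\rho)=\int(B_\infty\rho-w\log B_\infty\rho)\dd\nu$ on $\Mc$. The function $b\mapsto b-w\log b$ is minimal only at $b=w$, so every minimizer $\rho$ satisfies $A\rho=A\rho^\dagger$. Hence the masses agree, so do the scatter parts, and $\Ad\rho_t=\Ad\rho_t^\dagger$ for almost every $t$.

For such $t$ put $\alpha=\rho_t-\rho_t^\dagger$. By continuity, $\int\kd(y,x)\dd\alpha(x)=0$ for every $y\in Y$. By convexity of $\cD$, the prefactor in \eqref{eq:kernel} is positive for every line that meets the interior of $\cD$. Thus all line integrals of $G*\alpha$ vanish. Computing its Fourier transform at $\xi$ by integrating first in a direction orthogonal to $\xi$ gives $\widehat G(\xi)\widehat\alpha(\xi)=0$. Since $\widehat G(0)=1$, the analytic function $\widehat\alpha$ vanishes near the origin, so $\alpha=0$. Therefore $\rho^\dagger$ is the only limit point of the bounded sequence $\rho_n$.
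\end{proof}

\end{document}
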